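\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\HH}{\mathbb{H}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sect}[1]{\vskip 3em\noindent\textbf{#1}\vskip 1em}
\newcommand{\head}[1]{\vskip 1em\noindent\textbf{#1}}
\newcommand{\stm}[1]{\vskip 1em\noindent\textsc{#1}}
\newcommand{\eop}{\hfill$\Box$\vskip 1em}

\begin{document}

\noindent\textbf{\large Minimax cure-rate estimation for Koziol--Green
mixtures under Case-1 interval censoring}

\vskip 1em\noindent\textit{Running title}: Minimax cure-rate estimation
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vskip 1em\noindent{\bfseries\boldmath ABSTRACT. Sen and Tan estimate the
cure-rate from current status data by tail-averages, whose rate is
$n^{-\alpha/(2\alpha+1)}$ in the Koziol--Green model with exponent $\alpha$.
We find how far this can be improved when the exponent varies between
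individuals over a closed set $\Lambda$ of positive numbers, and a remainder
of exponent $\beta\leq\infty$ is allowed. The minimax rate is
$n^{-\omega/2+o(1)}$, where $\omega$ is the probability that planar Brownian
motion from $0$ reaches the line $\re z=-1/2$ before it meets
$\Lambda\cup\{\re z\geq\beta\}$. Without remainder we obtain the risk up to
constants. Its order is $n^{-\pi^{-1}\arccos(1/(2\alpha+1))}$ for
$\Lambda=[\alpha,\infty)$, it is $n^{-1/2}(\log n)^{1/\alpha}$ for
$\Lambda=\{\alpha,2\alpha,\ldots\}$, and it is $n^{-1/2}$ if and only if
$\sum_{a\in\Lambda}1/a<\infty$. Once two exponents are allowed, no estimator
that is monotone in the censoring indicators beats the tail-average rate
uniformly. A single rank estimator attains the optimal exponent, in
probability, in all these models.}

\sect{1. Introduction}

Suppose that each individual in a sample is inspected once, at a random time
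$Y$, and that we learn only whether an event has occurred by then. This is
\emph{Case-1 interval censoring}. If the event time $X$ can be infinite, the
\emph{cure-rate} $p=P\{X=\infty\}$ is the limit at infinity of
$S(x)=P\{X>x\}$. Late inspections are scarce, and at early ones many uncured
individuals are still free of the event. The accuracy with which $p$ can be
estimated therefore depends on how $S-p$ decays in comparison with
$\bar G(x)=P\{Y>x\}$.

Sen and Tan (2007) showed that the nonparametric maximum-likelihood estimator
(NPMLE) of $p$ is inconsistent. They proposed to use the average of the
indicators beyond a cut-off point, or a partial maximum of such averages. Their
worked example and their first cross-validation rule use the
\emph{Koziol--Green} model $S=p+(1-p)\bar G^{\alpha}$, in which balancing
variance and bias gives the rate $n^{-\alpha/(2\alpha+1)}$. Rates of this type
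also govern the boundary value of a monotone function in other settings. See
Kulikov and Lopuha\"a (2006), Babii and Kumar (2019), and especially Armstrong
(2015), who gives lower bounds and the cost of adaptation for tests over
H\"older classes. Lam and Xue (2005) and Ma (2009) treat semiparametric cure
regression with current status data. For right-censored data see Maller and Zhou
(1996), and for extreme-value corrections in that setting see Escobar-Bach and
Van Keilegom (2019) and Beirlant \emph{et al.} (2025).

In this paper we ask when the tail-average rate can be beaten, and by how much.
We let each uncured individual have its own Koziol--Green exponent, drawn from an
arbitrary distribution on a closed set $\Lambda\subset(0,\infty)$. We also allow
$S$ to differ from such a mixture by $O(\bar G^{\beta})$. Let $\alpha$ be the
smallest exponent allowed, counting $\beta$. The minimax rate turns out to be
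$n^{-\omega/2+o(1)}$, where
\[
\omega=P\{\mbox{planar Brownian motion from $0$ hits $\{\re z=-\tfrac12\}$
before $\Lambda\cup\{\re z\geq\beta\}$}\}.
\]
If $\beta=\alpha$, so that only the size of the tail is known, $\omega$ is the
gambler's ruin probability $2\alpha/(2\alpha+1)$ and we recover the rate of Sen
and Tan. If $\beta>\alpha$, their rate can be improved by a power of $n$. For
exact mixtures ($\beta=\infty$) we find the rates up to constant factors:

\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\hline
exponents allowed & monotone estimators & all estimators\\ \hline
$[\alpha,\infty)$ & $n^{-\alpha/(2\alpha+1)}$ &
 $n^{-\frac1\pi\arccos\frac1{2\alpha+1}}$\\
$\{\alpha,2\alpha,3\alpha,\ldots\}$ & $n^{-\alpha/(2\alpha+1)}$ &
 $n^{-1/2}(\log n)^{1/\alpha}$\\
two or more, with $\sum1/a<\infty$ & $n^{-\alpha/(2\alpha+1)}$ & $n^{-1/2}$\\
\hline
\end{tabular}
\end{center}

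\noindent An estimator is called \emph{monotone} if changing a non-event into an
event never raises the estimated cure-rate. For $\alpha=1/2$ the first row reads
$n^{-1/4}$ against $n^{-1/3}$. As $\alpha\to0$ its two exponents behave like
$\alpha$ and $(2/\pi)\sqrt\alpha$.

The method draws on several sources. The duality between two-point lower bounds
and linear estimators is due to Donoho and Liu (1991). Polyanskiy \emph{et al.}
(2017) and Polyanskiy and Wu (2019) combine such a duality with complex analysis
for discrete mixtures. The closest analytic result we know is that of Brown and
Grabovsky (2024). They show that a completely monotone function, known on $[0,1]$
to relative accuracy $\eps$, is determined at $x_0\geq1$ to accuracy
$\eps^{(2/\pi)\arcsin(1/x_0)+o(1)}$. A slit half-plane underlies both their
formula and our arccosine, in the time variable for them and in the exponent for
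us. Their problem is deterministic, has no restriction on the exponents, and
gives no rate at $x_0=\infty$, which is the point of interest here.

Section 2 sets up the model, proves the lower bound for monotone estimators and
introduces weighted rank estimators. Section 3 shows that the best choice of
weights is minimax up to a constant, or up to $\sqrt{\log n}$ when there is a
remainder. The rates are computed in Section 4. Section 5 gives an estimator that
needs no knowledge of $\Lambda$ or $\beta$.

\sect{2. Model, preliminary results and estimators}

Let $X_1,\ldots,X_n$ be iid in $(0,\infty]$, with survival function $S$ and
cure-rate $p$. Let $Y_1,\ldots,Y_n$ be iid in $(0,\infty)$, independent of the
$X_i$, with continuous distribution function $G=1-\bar G$. The data are
$(\delta_i,Y_i)$, where $\delta_i=I(X_i\leq Y_i)$. We take $n\geq3$ throughout.

Fix a closed subset $\Lambda$ of the real line that is contained in
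$(0,\infty)$, and constants $0<\beta\leq\infty$ and $L\geq1$.

\stm{Assumption A.1.} For some non-negative measure $\nu$ on $\Lambda$ of total
mass at most one,
\[
\Big|S(x)-p-\int_\Lambda\bar G(x)^a\,\nu(da)\Big|\leq L\bar G(x)^\beta,
\qquad x\geq0 .
\]
If $\beta=\infty$, the right-hand side is read as zero and $\Lambda$ is
non-empty.

\stm{Example 1.} If $G$ is Exponential($\mu$) and the uncured lifetimes follow
any mixture of exponential laws with rates at least $\lambda$, then A.1 holds with
$\Lambda=[\lambda/\mu,\infty)$ and $\beta=\infty$.

\stm{Example 2.} Let $X$ be the minimum of a random number $N$ of independent
latent times with survival function $\bar G^\alpha$, where $N=0$ means cure. Then
A.1 holds with $\Lambda=\{\alpha,2\alpha,\ldots\}$ and $\beta=\infty$, whatever
the law of $N$. A Poisson law gives a bounded cumulative hazard model (Tsodikov
\emph{et al.}, 2003).

\stm{Example 3.} For $\Lambda=\emptyset$, A.1 says only that
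$S-p\leq L\bar G^\beta$.

\vskip 1em We associate with the model the following subsets of the complex
plane, and the number $\alpha$:
\[
\HH=\{\re z>-\tfrac12\},\qquad K=\Lambda\cup\{\re z\geq\beta\},\qquad
\alpha=\min_{z\in K}\re z .
\]
Note that $\alpha>0$ and $\alpha\in K$. The minimax risk is
\[
R_n=\inf_T\sup_S\big(E(T-p)^2\big)^{1/2},
\]
where $T$ ranges over all estimators and $S$ over all survival functions that
satisfy A.1. Here $G$ is fixed, so the lower bounds hold even if $G$ is known.
Our estimators use only the ranks of the $Y_i$, so the upper bounds do not need
$G$ to be known. Positive constants $c,C$ depend at most on $(\Lambda,\beta,L)$,
and $\asymp$ denotes equality up to such constants. We write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of
$L^2(0,1)$.

The variables $U_i=\bar G(Y_i)$ are uniform, and $P\{\delta_i=0\mid Y_i\}=m(U_i)$
almost surely, where $m(u)=S(G^{-1}(1-u))$. Under A.1,
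\begin{equation}\label{m}
m(u)=p+\int_\Lambda u^a\,\nu(da)+r(u),\qquad |r(u)|\leq Lu^\beta,
\end{equation}
with $r=0$ if $\beta=\infty$. Call $m:[0,1]\to[0,1]$ \emph{admissible} if it is
continuous, non-decreasing, of the form (\ref{m}), and $m(1)=1$. Then
$S=m(\bar G)$ satisfies A.1, with $p=m(0)$.

For any measurable $m:[0,1]\to[0,1]$, let $P_m$ be the law of the sample when
$P\{\delta_i=0\mid Y_i\}=m(U_i)$. We shall use the implication
\begin{equation}\label{tv}
\int_0^1\frac{(m-m_0)^2}{m_0(1-m_0)}\,du\leq\frac1{2n}
\quad\Longrightarrow\quad \sup_A|P_m(A)-P_{m_0}(A)|\leq\frac12 .
\end{equation}
Indeed, the integral is the $\chi^2$-divergence for one observation. The
Kullback--Leibler divergence for the sample is thus at most $1/2$, and Pinsker's
inequality applies.

Let $U_{(1)}<\cdots<U_{(n)}$ be the ordered $U_i$, and let $D_j$ be the value of
$1-\delta$ that accompanies $U_{(j)}$, i.e., the $j$-th \emph{largest} inspection
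time. For each $b>0$,
\begin{equation}\label{mom}
EU_{(j)}^{b}=\frac{\Gamma(j+b)\Gamma(n+1)}{\Gamma(j)\Gamma(n+1+b)}
\leq C_b\,(j/n)^{b},\qquad 1\leq j\leq n .
\end{equation}

\head{The limit for monotone estimators.} An estimator of $p$ is monotone if it
is non-increasing in each $\delta_i$. Both estimators of Sen and Tan, subtracted
from one, are monotone whenever the cut-off does not depend on the $\delta_i$. So
is the NPMLE of $S$ at such a cut-off, and so is every average of the $D_j$ with
fixed non-negative weights.

\stm{Theorem 1.} Suppose that $K\neq\{\alpha\}$. Then every monotone estimator
$T$ satisfies
\[
\sup_SP\big\{|T-p|\geq c\,n^{-\alpha/(2\alpha+1)}\big\}\geq1/4 .
\]
The tail-average $k^{-1}\sum_{j\leq k}D_j$ with
$k=\lceil n^{2\alpha/(2\alpha+1)}\rceil$ has root mean squared error at most
$Cn^{-\alpha/(2\alpha+1)}$ under A.1.

\stm{Proof:} Take a real $\alpha'>\alpha$ in $K$, and put
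$b=(1-\alpha/\alpha')/2$. For $0<t\leq b/2$ the functions
\[
m_0(u)=\tfrac12+\tfrac12u^\alpha,\qquad
m_1(u)=\tfrac12+t+(\tfrac12-t)u^{\alpha'}
\]
are admissible. Since $1-x^s\geq s(1-x)$ for $x,s\in(0,1)$,
\[
m_1(u)-m_0(u)=t(1-u^{\alpha'})-\tfrac12u^\alpha(1-u^{\alpha'-\alpha})
\leq(1-u^{\alpha'})(t-bu^\alpha).
\]
Hence $m_2=\max(m_0,m_1)$ differs from $m_0$ by at most $t$, and only where
$u^\alpha\leq t/b\leq1/2$. There $m_0(1-m_0)\geq3/16$. For $m=m_2$ the integral
in Eq.(\ref{tv}) is thus at most $(16/3)t^2(t/b)^{1/\alpha}$. This is at most
$1/(2n)$ if $t$ is a small constant multiple of $n^{-\alpha/(2\alpha+1)}$.

Let $A=\{T\geq(1+t)/2\}$. As $m_2\geq m_1$, the two samples can be coupled so
that they have the same $Y_i$ and each $\delta_i$ is no larger under $m_2$ than
under $m_1$. By monotonicity and Eq.(\ref{tv}),
\[
P_{m_1}(A)\leq P_{m_2}(A)\leq P_{m_0}(A)+\tfrac12 .
\]
So $P_{m_0}(A)+P_{m_1}(A^c)\geq1/2$. Under one of $m_0,m_1$ the error is
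therefore at least $t/2$ with probability at least $1/4$.

The upper bound is the calculation of Sen and Tan. Given the $Y_i$, the
tail-average has variance at most $1/(4k)$ and bias at most
$(1+L)U_{(k)}^\alpha$. Now apply Eq.(\ref{mom}).\eop

\head{The proposed estimators.} By Theorem 1, a weighted average can improve the
rate only if some weights are negative. We construct the weights from their Mellin
transform $\tilde w(z)=\int_0^1w(u)u^z\,du$. By the Paley--Wiener theorem,
$w\mapsto\tilde w$ maps complex $L^2(0,1)$ one-to-one onto the Hardy space
$H^2(\HH)$, and
\begin{equation}\label{pw}
\int_0^1|w(u)|^2u^{2x+1}du=\frac1{2\pi}\int_{-\infty}^\infty
|\tilde w(x+iy)|^2dy,\qquad x\geq-\tfrac12 .
\end{equation}
For this and the other facts about Hardy spaces used below, see Duren (1970),
Chapter 11.

Let $\Psi$ be the set of bounded analytic functions $\psi$ on $\HH$ that are real
on the real axis and have $\psi(0)=1$. Write $\|\psi\|_\infty$ and $\|\psi\|_K$
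for the suprema of $|\psi|$ over $\HH$ and $K$. For $\psi\in\Psi$ there is a real
$w\in L^2(0,1)$ with $\tilde w(z)=\psi(z)/(1+z)$. It satisfies $\int_0^1w=1$ and,
by Eq.(\ref{pw}), $\|w\|\leq\|\psi\|_\infty$.

\stm{Estimator-1.} For $\psi\in\Psi$, with $w$ as above, put
\[
\hat p_n(\psi)=\sum_{j=1}^n\Big[W\Big(\frac jn\Big)-W\Big(\frac{j-1}n\Big)\Big]D_j,
\qquad W(u)=\int_0^uw .
\]
The weights can be computed from Parseval's formula, which gives
\[
W(u)=\frac{\sqrt u}{2\pi}\int_{-\infty}^\infty
\frac{\psi(-\frac12+iy)\,u^{-iy}}{\frac14+y^2}\,dy .
\]
The choice $\psi(z)=(k/n)^z$ returns the tail-average of $k$ terms.

\stm{Lemma 1.} Under A.1, for every $\psi\in\Psi$,
\begin{equation}\label{dec}
\hat p_n(\psi)-p=\int_\Lambda\frac{\psi(a)}{1+a}\,\nu(da)+Z_n(\psi),
\end{equation}
where
\[
\big(EZ_n(\psi)^2\big)^{1/2}\leq
C\Big(n^{-1/2}\|\psi\|_\infty+\sqrt{\log n}\sup_{\re z\geq\beta}|\psi(z)|\Big)
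\]
and $C$ depends only on $(\beta,L)$. If $\beta=\infty$, the second term is absent
and one may take $C=2$.

\stm{Proof:} On $I_j=((j-1)/n,j/n]$ put $V(u)=U_{(j)}$ and
$\xi(u)=D_j-m(U_{(j)})$. Then $\hat p_n(\psi)=\langle w,m(V)+\xi\rangle$. By
Eq.(\ref{m}), Eq.(\ref{dec}) holds with
\[
Z_n(\psi)=\langle w,\xi\rangle+\int_\Lambda\langle w,V^a-u^a\rangle\,\nu(da)
+\langle w,r(V)\rangle .
\]
Given the $Y_i$, the $n$ values of $\xi$ are independent and centred, with
variances at most $1/4$. Hence
\[
E\langle w,\xi\rangle^2\leq\frac14\sum_j\Big(\int_{I_j}w\Big)^2
\leq\frac{\|w\|^2}{4n}.
\]

For the second term we use Theorem 5.1 of Bobkov and Ledoux (2019). For an
absolutely continuous quantile function $Q$ with $Q'>0$ it states that
\[
E\|Q(V)-Q\|^2\leq\frac2{n+1}\int_0^1u(1-u)Q'(u)^2du .
\]
For $Q(u)=u^a$ the integral is $a/(4a+2)\leq1/4$, whatever the value of $a>0$. By
Minkowski's inequality, the second term has root mean square at most
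$\|w\|/\sqrt{2n}$. This settles the case $\beta=\infty$.

Let $\beta<\infty$. By Eq.(\ref{mom}) and Minkowski's inequality, the third term
has root mean square at most
\[
C\int_0^1|w(u)|\max(u,1/n)^\beta du\leq Cn^{-1/2}\|w\|
+C\sqrt{\log n}\,\Big(\int_0^1w(u)^2u^{2\beta+1}du\Big)^{1/2}.
\]
Here we split the integral at $1/n$ and applied the Cauchy--Schwarz inequality to
each part. By Eq.(\ref{pw}), the last integral is at most
$\sup_{\re z=\beta}|\psi(z)|^2/(2+2\beta)$.\eop

\sect{3. Choice of weights}

\noindent\textbf{Variance-bias trade-off.} Lemma 1 asks for a function $\psi$
that is small on $K$ without being too large on $\HH$. For $0<\eps\leq1$ define
\begin{equation}\label{rho}
\rho_K(\eps)=\min_{\psi\in\Psi}\big(\|\psi\|_K+\eps\|\psi\|_\infty\big).
\end{equation}
The minimum exists by Montel's theorem, and $\eps\leq\rho_K(\eps)\leq2$. It does
not change if we drop the requirement that $\psi$ be real on the real axis,
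because replacing $\psi(z)$ by $(\psi(z)+\overline{\psi(\bar z)})/2$ increases
neither norm. The next theorem shows that this trade-off binds every estimator,
linear or not.

\stm{Theorem 2.} In the model A.1 the following hold.
\begin{itemize}
\item[(a)] There is $c>0$, depending only on $\alpha$, such that every estimator
$T$ satisfies
\[
\sup_SP\big\{|T-p|\geq c\,\rho_K(n^{-1/2})\big\}\geq1/4 .
\]
\item[(b)] Let $\psi$ attain $\rho_K(n^{-1/2})$. The root mean squared error of
$\hat p_n(\psi)$ is at most $2\rho_K(n^{-1/2})$ if $\beta=\infty$, and at most
$C\sqrt{\log n}\,\rho_K(n^{-1/2})$ if $\beta<\infty$.
\end{itemize}
In particular, $R_n\asymp\rho_K(n^{-1/2})$ if $\beta=\infty$.

\vskip 1em For Part (a) we first show that a constant of order $\rho_K(\eps)$ can
be imitated by powers of $u$ with exponents in $K$.

\stm{Lemma 2.} Let $0<\eps\leq1$ and $t=\rho_K(\eps)/3$. There are finitely many
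$z_j\in K$ and complex $c_j$ with $\sum|c_j|\leq1$ such that
\[
\Big\|t-\re\sum_jc_ju^{z_j}\Big\|\leq\eps .
\]

\stm{Proof:} Suppose not. The functions $\re\sum c_ju^{z_j}$ of the stated form
then make up a convex subset of real $L^2(0,1)$ that misses the open ball of
radius $\eps$ about the constant $t$. By the Hahn--Banach theorem, some real
$w\neq0$ separates the two sets:
\[
\|\tilde w\|_K\leq t\int_0^1w-\eps\|w\| .
\]
In particular $\int_0^1w>0$. After rescaling we have $\tilde w(0)=1$ and
$\|\tilde w\|_K+\eps\|w\|\leq t$.

Let $\Phi$ be the outer function on $\HH$ with boundary modulus
$\max(1,|\tilde w|/\|w\|)$. Thus $\log|\Phi|$ is the Poisson integral of
$\log^+(|\tilde w|/\|w\|)$, and $|\Phi|\geq1$. For a function in $H^2$, the
logarithm of the modulus is bounded by the Poisson integral of its boundary
values. Hence $|\tilde w|\leq\|w\|\,|\Phi|$ on $\HH$. The Poisson kernel at $0$ is
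$[2\pi(\frac14+y^2)]^{-1}\leq2/\pi$, so Jensen's inequality and Eq.(\ref{pw}) give
\[
|\Phi(0)|^2\leq1+\frac2{\pi\|w\|^2}\int|\tilde w(-\tfrac12+iy)|^2dy=5 .
\]
The function $\psi=\Phi(0)\tilde w/\Phi$ therefore has $\psi(0)=1$,
$\|\psi\|_K\leq\sqrt5\,\|\tilde w\|_K$ and $\|\psi\|_\infty\leq\sqrt5\,\|w\|$.
This gives $3t=\rho_K(\eps)\leq\sqrt5\,t$, a contradiction.\eop

\stm{Proof of Theorem 2:} Part (b) is immediate from Lemma 1. For Part (a) we must
turn the approximation of Lemma 2 into two survival functions. We must also allow
for the variance $m(1-m)$, which vanishes at $u=1$. One averaging step serves both
purposes.

Take $\eps=n^{-1/2}$ and $t,c_j,z_j$ from Lemma 2. Put
$f(u)=t-\re\sum c_ju^{z_j}$ and
\[
h(u)=\frac1u\int_0^uf=t-\re\sum_j\frac{c_ju^{z_j}}{1+z_j},\qquad
q(u)=h(u)-h(1)u^\alpha .
\]
Then $q(0)=t$ and $q(1)=0$. We have $|h(1)|\leq\|f\|\leq\eps$, and
$\|h\|\leq2\eps$ by Hardy's inequality. So $\|q\|\leq3\eps$. Moreover
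$uq'(u)=f(u)-h(u)-\alpha h(1)u^\alpha$, whence $\|uq'\|\leq(3+\alpha)\eps$. For
$u\geq1/2$ it follows that
\[
q(u)^2\leq(1-u)\int_{1/2}^1(q')^2\leq4(3+\alpha)^2\eps^2(1-u).
\]
Splitting the integral at $1/2$, we get
\begin{equation}\label{q}
\int_0^1\frac{q(u)^2}{1-u}\,du\leq\big[18+2(3+\alpha)^2\big]\eps^2 .
\end{equation}

Let $s=\sum|c_j|\leq1$. Put $a_j=z_j$ if $z_j\in\Lambda$, and $a_j=\beta$
otherwise. For $0\leq\theta\leq\min(1,\alpha)/4$ define
\begin{align*}
m_\theta(u)&=\frac12+\frac{2-s}4u^\alpha+\frac14\sum_j|c_j|u^{a_j}+\theta q(u)\\
&=\frac12+\theta t+\Big(\frac{2-s}4-\theta h(1)\Big)u^\alpha
+\sum_j\Big[\frac{|c_j|}4u^{a_j}-\theta\re\frac{c_ju^{z_j}}{1+z_j}\Big].
\end{align*}
We check that $m_\theta$ is admissible. Clearly $m_\theta(1)=1$, and the
coefficient $(2-s)/4-\theta h(1)$ lies in $[0,(3-s)/4]$. If $z_j\in\Lambda$, the
$j$-th bracket is a non-negative multiple of $u^{z_j}$. Otherwise
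$\re z_j\geq\beta\geq\alpha$. Since $|z_j|\leq|1+z_j|$, the derivative of the
bracket is then at least $|c_j|(\beta/4-\theta)u^{\beta-1}\geq0$, and the bracket
lies between $0$ and $|c_j|u^\beta/2$. Assign these latter brackets to the
remainder $r$. If $\alpha\notin\Lambda$, then $\alpha=\beta$, and we assign the
term in $u^\alpha$ to $r$ too. In either case
\[
0\leq r(u)\leq\Big(\frac{3-s}4+\frac s2\Big)u^\beta\leq u^\beta .
\]
All terms of $m_\theta$ are non-negative and non-decreasing, and they sum to one
at $u=1$. So the remaining powers define a measure $\nu$ on $\Lambda$ of mass at
most one. Thus $m_\theta$ is admissible, with cure-rate $\frac12+\theta t$.

Finally, $m_0\geq1/2$ and $1-m_0(u)\geq(1-u^\alpha)/4\geq\min(1,\alpha)(1-u)/4$.
By Eq.(\ref{q}) we can choose $\theta>0$, depending only on $\alpha$, so that
Eq.(\ref{tv}) applies with $m=m_\theta$. For $A=\{T\geq(1+\theta t)/2\}$ we obtain
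$P_{m_0}(A)+P_{m_\theta}(A^c)\geq1/2$. This proves Part (a) with
$c=\theta/6$.\eop

\sect{4. Rates of convergence}

It remains to evaluate $\rho_K$. Let $\omega=\omega(K)$ be the probability that
planar Brownian motion, started at $0$, leaves $\HH$ before it hits $K$.

\stm{Theorem 3.} For every $(\Lambda,\beta,L)$ as in A.1:
\begin{itemize}
\item[(a)] $\rho_K(\eps)\geq\eps^\omega$ for $0<\eps\leq1$;
\item[(b)] $\rho_K(\eps)\leq\eps^{\omega-o(1)}$ as $\eps\to0$;
\item[(c)] $\omega\geq2\alpha/(2\alpha+1)$, with equality if and only if
$\beta=\alpha$.
\end{itemize}
Consequently, by Theorem 2,
\[
c\,n^{-\omega/2}\leq R_n\leq n^{-\omega/2+o(1)} .
\]

\stm{Proof:}

\noindent(a) This is the two-constants theorem. Let $\psi\in\Psi$ and
$M=\|\psi\|_K+\eps\|\psi\|_\infty$. The function $\log\max(|\psi|,M)$ is bounded,
continuous and subharmonic on $\HH$. It equals $\log M$ on $K$, never exceeds
$\log(M/\eps)$, and is non-negative at $0$. Optional stopping at the exit time from
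$\HH\setminus K$ gives $0\leq(1-\omega)\log M+\omega\log(M/\eps)$. That is,
$M\geq\eps^\omega$.

\vskip .5em\noindent(b) On a bounded part of $K$ we use Blaschke products whose
zeros follow an equilibrium measure. This is a classical device of approximation
theory; compare Fisher and Micchelli (1980). The rest of $K$ is handled by a
separate factor.

Fix $A$ so large that $K_A=K\cap\{|z+\frac12|\leq A\}$ is non-empty. Let $K'$ be
the closed $\eta$-neighbourhood of $K_A$ in the plane, where $0<\eta<\alpha$. Let
$v(z)$ be the probability that Brownian motion from $z$ hits $K'$ at a positive
time before leaving $\HH$. A path stopped on leaving $\HH$ is compact, so if it
avoids $K_A$ it avoids a neighbourhood of $K_A$. We may therefore fix $\eta$ so
that $v(0)\leq1-\omega+A^{-1}$. Also $v=1$ on $K_A$.

The hitting probability of a compact set is the Green potential of a finite
measure $\mu$ on that set (Port and Stone, 1978, Chapter 6). In our case,
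\[
v(z)=\int_{K'}g(z,b)\,\mu(db),\qquad
g(z,b)=\log\Big|\frac{z+\bar b+1}{z-b}\Big|\geq0,\qquad z\in\HH .
\]
For each integer $k$ choose finitely many points $b_{kj}\in K'$, with repetitions
allowed, so that the measures $\mu_k$ with mass $1/k$ at each $b_{kj}$ converge
weakly to $\mu$. The product
\[
B_k(z)=\prod_j\frac{z-b_{kj}}{z+\bar b_{kj}+1}
\quad\mbox{has modulus}\quad
\exp\Big(-k\int g(z,b)\,\mu_k(db)\Big)\leq1 .
\]
Since $g(0,\cdot)$ is continuous on $K'$, we have $|B_k(0)|=e^{-k(v(0)+o(1))}$.
For finite $M$, the function $\min(g,M)$ is continuous on $K_A\times K'$. So
$\int\min(g,M)\,d\mu_k\to\int\min(g,M)\,d\mu$ uniformly on $K_A$. As
$M\to\infty$ the limit increases to $1$, uniformly on $K_A$ by Dini's theorem.
Hence $\sup_{K_A}|B_k|\leq e^{-k(1-o(1))}$.

Now put
\[
\phi_k(z)=B_k(z)\exp\big(-k\sqrt{(2z+1)/A}\,\big),
\]
with the principal square root. On $\HH$ we have
$\re\sqrt{2z+1}\geq|z+\frac12|^{1/2}$. The second factor thus has modulus at most
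$1$ on $\HH$ and at most $e^{-k}$ on $K\setminus K_A$. Taking
$\psi=\phi_k/\phi_k(0)$ and $k=\lceil\log(1/\eps)\rceil$ in Eq.(\ref{rho}), we get
\[
\rho_K(\eps)\leq\big(e^{-k(1-o(1))}+\eps\big)e^{k(v(0)+A^{-1/2}+o(1))}
\leq\eps^{\,\omega-A^{-1}-A^{-1/2}-o(1)} .
\]
Let $A\to\infty$.

\vskip .5em\noindent(c) The real part of the path reaches $-\frac12$ before
$\alpha$ with probability $2\alpha/(2\alpha+1)$, and all such paths avoid $K$. If
$\beta=\alpha$, no other path does. If $\beta>\alpha$, there is a polygonal curve
from $0$ that avoids $K$, visits $\{\re z>\alpha\}$, and then crosses the boundary
of $\HH$. Brownian motion stays close to this curve with positive
probability.\eop

For exact mixtures we can be more precise.

\stm{Theorem 4.} Let $\beta=\infty$ in A.1.
\begin{itemize}
\item[(a)] If $\Lambda=[\alpha,\infty)$, then
$R_n\asymp n^{-\frac1\pi\arccos\frac1{2\alpha+1}}$.
\item[(b)] If $\Lambda=\{\alpha,2\alpha,3\alpha,\ldots\}$, then
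$R_n\asymp n^{-1/2}(\log n)^{1/\alpha}$.
\item[(c)] If $\Lambda$ is countable and $\sum_{a\in\Lambda}1/a<\infty$, then
$R_n\asymp n^{-1/2}$. For every other $\Lambda$, $\sqrt n\,R_n\to\infty$.
\end{itemize}

\stm{Proof:} By Theorem 2 it is enough to study $\rho_K(\eps)$ at
$\eps=n^{-1/2}$.

\vskip .5em\noindent(a) The relation
\begin{equation}\label{cos}
\cos\zeta=\frac{2z+1}{2\alpha+1}
\end{equation}
maps the strip $0<\re\zeta<\pi/2$ conformally onto $\HH\setminus K$. The side
$\re\zeta=0$ goes to $K$, and the side $\re\zeta=\pi/2$ to the boundary of $\HH$.
The point $z=0$ corresponds to $\zeta_0=\arccos(1/(2\alpha+1))$. By conformal
invariance, $\omega=2\zeta_0/\pi$, and Theorem 3(a) gives the lower bound.

For each $z\in\HH$, Eq.(\ref{cos}) has a solution with $|\re\zeta|<\pi/2$, unique
up to sign. So for $k>0$ the formula
\[
\psi(z)=\frac{\cosh k\zeta}{\cosh k\zeta_0}
\]
defines a bounded function on $\HH$. It is analytic away from $z=\alpha$, and
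hence there too, so $\psi\in\Psi$. On $K$ the variable $\zeta$ is imaginary, which
gives $\|\psi\|_K\leq2e^{-k\zeta_0}$. Also
$\|\psi\|_\infty\leq2e^{k\pi/2-k\zeta_0}$. The choice $k=(2/\pi)\log(1/\eps)$
yields $\rho_K(\eps)\leq4\eps^\omega$.

\vskip .5em\noindent(b) For an integer $d\geq1$ put
\[
B(z)=\prod_{j=1}^d\frac{\alpha j-z}{\alpha j+z+1},\qquad\mbox{so that}\qquad
\frac1{B(0)}=\prod_{j=1}^d\Big(1+\frac1{\alpha j}\Big)\asymp d^{1/\alpha}.
\]
The function $\psi(z)=e^{-z}B(z)/B(0)$ has $\|\psi\|_K\leq e^{-\alpha d}/B(0)$ and
$\|\psi\|_\infty\leq e^{1/2}/B(0)$. Taking
$d=\lceil\alpha^{-1}\log(1/\eps)\rceil$ gives the upper bound.

Conversely, let $\psi\in\Psi$. The function $\psi(z)/[z(1+z)B(z)]$ is
$O(|z|^{-2})$ at infinity. Its only possible poles in $\HH$ are simple ones at
$0,\alpha,\ldots,d\alpha$. Integrate it along $\re z=x$ and let
$x\downarrow-\frac12$, so that $|B|\to1$ uniformly on the line. By the residue
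theorem, the sum of its residues has modulus at most
$\|\psi\|_\infty(2\pi)^{-1}\int(\frac14+y^2)^{-1}dy=\|\psi\|_\infty$. Therefore
\[
\frac1{B(0)}\leq\|\psi\|_\infty+\|\psi\|_K\sum_{j=1}^d
\frac{2\alpha j+1}{\alpha j(\alpha j+1)}
\prod_{i\leq d,\ i\neq j}\frac{i+j+1/\alpha}{|i-j|}.
\]
The sum is at most
\[
\frac2\alpha\sum_{j=1}^d\frac{(2d+1/\alpha)^{d-1}}{(j-1)!\,(d-j)!}
=\frac2\alpha\,\frac{(4d+2/\alpha)^{d-1}}{(d-1)!}
\leq\frac2\alpha\,e^{4d+2/\alpha}.
\]
With $d=\lceil\frac14\log(1/\eps)\rceil$ we obtain
$\eps/B(0)\leq C(\eps\|\psi\|_\infty+\|\psi\|_K)$, which is the lower bound.

\vskip .5em\noindent(c) If the series converges, then
$B(z)=\prod_{a\in\Lambda}(a-z)/(a+z+1)$ is bounded by one, vanishes on $\Lambda$,
and has $B(0)>0$. So $\eps\leq\rho_K(\eps)\leq\eps/B(0)$.

Conversely, suppose that $\rho_K(\eps)/\eps$ stays bounded along a sequence
$\eps\to0$. The minimizers in Eq.(\ref{rho}) are then uniformly bounded and tend
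to zero on $\Lambda$. By Montel's theorem, some $\psi\in\Psi$ vanishes on
$\Lambda$. The zeros of a non-zero bounded analytic function are countable and
satisfy the Blaschke condition. For points of $[\alpha,\infty)$ this condition
reads $\sum1/a<\infty$.\eop

\stm{Example 4.} Let $\Lambda=[\alpha,\beta]$ with $\beta<\infty$, so that the
mixture describes only the leading terms of the tail. Put $\kappa=\pi/(4\beta+2)$.
The map
\[
z\mapsto\frac{\sin((2z+1)\kappa)}{\sin((2\alpha+1)\kappa)}
\]
sends $\HH\setminus K$ conformally onto the right half-plane slit along
$[1,\infty)$, and the boundary of $\HH$ onto the imaginary axis. As in the proof of
Theorem 4(a), the minimax exponent is
\[
\frac\omega2=\frac1\pi\arccos\frac{\sin\kappa}{\sin((2\alpha+1)\kappa)} .
\]
It equals $\alpha/(2\alpha+1)$ at $\beta=\alpha$ and tends to the exponent of
Theorem 4(a) as $\beta\to\infty$. For $\alpha=1/2$ and $\beta=1/2,\,1,\,\infty$
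the exponents are $0.250$, $0.304$ and $0.333$.

\stm{Remark 1.} The series in Theorem 4(c) is the one in M\"untz's theorem. For
exact mixtures, the rate $n^{-1/2}$ is thus attainable precisely when the powers
$u^a$, $a\in\Lambda$, fail to span $L^2(0,1)$. Planar Brownian motion does not hit
points, so every countable $\Lambda$ still has $R_n=n^{-1/2+o(1)}$ when
$\beta=\infty$.

\sect{5. Data-driven choice of weights}

The weights in Theorem 2 depend on $K$. We remove this dependence by using the
positivity of $\nu$. By Eq.(\ref{dec}), if $\psi$ has constant sign on $\Lambda$,
then the mixture contributes a bias of that sign. Such functions are obtained by
squaring, as in the recovery of positive measures from moments (de Castro and
Gamboa, 2012). They give intervals that cover $p$ even when $\Lambda$ has been
guessed wrongly. We deal with $\beta$ by intersecting these intervals, following
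Lepski (1990) and Goldenshluger and Nemirovski (1997).

Let $K_1,K_2,\ldots$ be a fixed list of all sets that consist of a half-plane
$\{\re z\geq\beta_i\}$, with $\beta_i$ a positive rational, together with finitely
many (possibly no) compact intervals with positive rational endpoints. Put
$\ell=\log n$. Let $\psi_i\in\Psi$ attain $\rho_{K_i}(n^{-1/4})$, and define
\[
\sigma_i=\rho_{K_i}(n^{-1/4})^2,\qquad \chi(z)=\frac{1-\ell z}{1+z},
\]
\[
J_i=\big[\,\hat p_n(\chi\psi_i^2)-\ell^3\sigma_i,\ \
\hat p_n(\psi_i^2)+\ell^3\sigma_i\,\big].
\]
The interval $J_i$ is empty if its endpoints are in the wrong order.

\stm{Estimator-2.} Arrange the intervals $J_i$, $i\leq\ell$, in non-decreasing
order of $\beta_i$. Starting from $[0,1]$, intersect them one after another,
stopping just before the intersection would become empty or when none is left. Let
$\check p_n$ be the midpoint of the resulting interval.

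\vskip 1em This estimator does not involve $\Lambda$, $\beta$, $L$ or $G$.

\stm{Theorem 5.} For every $(\Lambda,\beta,L)$ as in A.1 and every
$\gamma<\omega(K)/2$,
\[
\sup_SP\{|\check p_n-p|>n^{-\gamma}\}\to0\qquad\mbox{as }n\to\infty .
\]
No estimator has this property for any $\gamma>\omega(K)/2$.

\stm{Proof:} The last assertion follows from Theorems 2(a) and 3(a).

Take positive rationals $b_j\uparrow\beta$, and consider the union of
$\{\re z\geq b_j\}$ with the closed dyadic intervals of length $2^{-j}$ that meet
$\Lambda$. For large $j$ these sets are in our list, and they decrease to $K$. A
compact path that avoids $K$ avoids one of them. So we can fix an index $i_0$ with
\[
K\subset K_{i_0},\qquad \beta_{i_0}\leq\beta,\qquad \omega(K_{i_0})>2\gamma .
\]
Let $n$ be so large that $\ell\geq\max(i_0,2,1/\alpha)$.

On $\HH$ we have $|1+z|\geq\max(\frac12,|z|)$, so $\|\chi\|_\infty\leq3\ell$. Also
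\[
\|\psi_i^2\|_{K_i}+n^{-1/2}\|\psi_i^2\|_\infty\leq\sigma_i .
\]
If $\beta_i\leq\beta$, then $\{\re z\geq\beta\}\subset K_i$. By Lemma 1, both
$Z_n(\psi_i^2)$ and $Z_n(\chi\psi_i^2)$ then have root mean square at most
$C\ell^{3/2}\sigma_i$, where $C$ depends only on $(\beta,L)$. By Chebyshev's
inequality, the event
\[
\max\big(|Z_n(\psi_i^2)|,|Z_n(\chi\psi_i^2)|\big)\leq\ell^3\sigma_i
\quad\mbox{for all $i\leq\ell$ with $\beta_i\leq\beta$}
\]
has probability at least $1-C\ell^{-2}$, uniformly in $S$. We argue on this event.

On $\Lambda$ we have $\psi_i^2\geq0$, and $\chi\psi_i^2\leq0$ because
$\ell\alpha\geq1$. By Eq.(\ref{dec}), $p\in J_i$ for all $i\leq\ell$ with
$\beta_i\leq\beta$. These intervals come first in the ordering, so all of them
enter the intersection. In particular $\check p_n\in J_{i_0}$.

Since $\Lambda\subset K_{i_0}$, the integral in Eq.(\ref{dec}) has modulus at most
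$3\ell\sigma_{i_0}\leq\ell^3\sigma_{i_0}$ for both $\psi_{i_0}^2$ and
$\chi\psi_{i_0}^2$. Both endpoints of $J_{i_0}$ are therefore within
$3\ell^3\sigma_{i_0}$ of $p$. By Theorem 3(b),
\[
|\check p_n-p|\leq3\ell^3\sigma_{i_0}\leq n^{-\omega(K_{i_0})/2+o(1)},
\]
which is less than $n^{-\gamma}$ for large $n$.\eop

\stm{Remark 2.} In the Koziol--Green model of Sen and Tan with $\alpha$ unknown,
and in any finite mixture of such models, $\check p_n-p=O_P(n^{-\gamma})$ for
every $\gamma<1/2$. If only $S-p\leq L\bar G^\alpha$ is true, the same holds for
every $\gamma<\alpha/(2\alpha+1)$. So the exponent of the tail-average is retained
when the mixture structure is absent.

\stm{Remark 3.} Three limitations should be noted. For $\beta<\infty$ the bounds
of Theorem 2 differ by a factor $\sqrt{\log n}$. Theorem 5 concerns exponents: it
does not identify the exact cost of adaptation, and we make no claim about
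$\check p_n$ in small samples. Finally, Theorem 1 does not cover cut-offs that
depend on the $\delta_i$, such as cross-validated ones, although Theorem 2(a)
does.

\vskip 3em\centerline{\textbf{REFERENCES}}
\begin{description}
\item Armstrong, T. (2015). Adaptive testing on a regression function at a point.
\emph{Ann. Statist.} \textbf{43}, 2086--2101.
\item Babii, A. \& Kumar, R. (2019). Isotonic regression discontinuity designs.
arXiv:1908.05752.
\item Beirlant, J., Bladt, M. \& Van Keilegom, I. (2025). Non-parametric cure
models through extreme-value tail estimation. arXiv:2504.00243.
\item Bobkov, S. \& Ledoux, M. (2019). One-dimensional empirical measures, order
statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}
\textbf{261}, no. 1259.
\item Brown, H.J. \& Grabovsky, Y. (2024). On feasibility of extrapolation of
completely monotone functions. arXiv:2401.15178.
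\item de Castro, Y. \& Gamboa, F. (2012). Exact reconstruction using Beurling
minimal extrapolation. \emph{J. Math. Anal. Appl.} \textbf{395}, 336--354.
\item Donoho, D.L. \& Liu, R.C. (1991). Geometrizing rates of convergence, III.
\emph{Ann. Statist.} \textbf{19}, 668--701.
\item Duren, P.L. (1970). \emph{Theory of $H^p$ spaces}. Academic Press, New York.
\item Escobar-Bach, M. \& Van Keilegom, I. (2019). Non-parametric cure rate
estimation under insufficient follow-up by using extremes. \emph{J. Roy. Statist.
Soc. Ser. B} \textbf{81}, 861--880.
\item Fisher, S.D. \& Micchelli, C.A. (1980). The $n$-width of sets of analytic
functions. \emph{Duke Math. J.} \textbf{47}, 789--801.
\item Goldenshluger, A. \& Nemirovski, A. (1997). On spatially adaptive estimation
of nonparametric regression. \emph{Math. Methods Statist.} \textbf{6}, 135--170.
\item Kulikov, V.N. \& Lopuha\"a, H.P. (2006). The behavior of the NPMLE of a
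decreasing density near the boundaries of the support. \emph{Ann. Statist.}
\textbf{34}, 742--768.
\item Lam, K.F. \& Xue, H. (2005). A semiparametric regression cure model with
current status data. \emph{Biometrika} \textbf{92}, 573--586.
\item Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white
noise. \emph{Theory Probab. Appl.} \textbf{35}, 454--466.
\item Ma, S. (2009). Cure model with current status data. \emph{Statist. Sinica}
\textbf{19}, 233--249.
\item Maller, R.A. \& Zhou, X. (1996). \emph{Survival analysis with long-term
survivors}. Wiley, Chichester.
\item Polyanskiy, Y., Suresh, A.T. \& Wu, Y. (2017). Sample complexity of
population recovery. \emph{Proc. Mach. Learn. Res.} \textbf{65}, 1589--1618.
\item Polyanskiy, Y. \& Wu, Y. (2019). Dualizing Le Cam's method for functional
estimation, with applications to estimating the unseens. arXiv:1902.05616.
\item Port, S.C. \& Stone, C.J. (1978). \emph{Brownian motion and classical
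potential theory}. Academic Press, New York.
\item Sen, A. \& Tan, F. (2007). Cure-rate estimation under Case-1 interval
censoring. arXiv:math/0701358.
\item Tsodikov, A.D., Ibrahim, J.G. \& Yakovlev, A.Y. (2003). Estimating cure rates
from survival data: an alternative to two-component mixture models. \emph{J. Amer.
Statist. Assoc.} \textbf{98}, 1063--1078.
\end{description}

\end{document}
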